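\documentclass[12pt, reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\def\P{{\mathbb P}}

\begin{document}

\title[A sharp reverse R\'enyi EPI for log-concave random variables]{A sharp reverse R\'enyi entropy power inequality of order $p\geq 2$ for log-concave random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $2\leq p\leq\infty$, we prove that $h_p(X+Y)\leq h_p(Z+W)$. Here $X,Y$ are independent real-valued log-concave random variables, and $Z,W$ are independent exponential random variables with $h_p(Z)=h_p(X)$ and $h_p(W)=h_p(Y)$. Fu and Li proved the case $p=\infty$. The inequality fails for each $0<p<2$, and we determine the equality cases for $2<p<\infty$. For $2\leq p<\infty$, the comparison also holds for positively weighted sums of any number of i.i.d.\ real-valued log-concave random variables. The proofs use quantile profiles, monotone coupling, and transport.
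\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a random vector in $\R^d$ with density $f$. Its \textit{R\'enyi entropy} of order $p\in(0,1)\cup(1,\infty)$ is
$$
h_p(X)=\frac{1}{1-p}\log\int_{\R^d}f(x)^p\,dx.
$$
The limiting cases are the differential entropy $h_1(X)=h(X)=-\int f\log f$ and the min-entropy $h_\infty(X)=-\log\|f\|_\infty$. The \textit{entropy power inequality} (EPI) of Shannon \cite{Sha48} and Stam \cite{Sta59} can be read as a comparison principle. When the differential entropies of two independent summands are prescribed, Gaussian summands with proportional covariances make the entropy of the sum as small as possible.

An upper bound requires an assumption on the shape of the distributions. We call $X$ \textit{log-concave} if it has a density $e^{-V}$ with $V:\R^d\to\R\cup\{\infty\}$ convex. Bobkov and Madiman \cite{BM12} reversed the EPI in this class, up to a universal constant and after volume preserving linear maps. Sharp forms are expected to have exponential extremizers. Throughout, an \textit{exponential} random variable is one of the form $\lambda E$, where $\lambda>0$ and $E$ has density $e^{-x}$ on $(0,\infty)$.

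For i.i.d.\ log-concave $X$ and $Y$ on the line, Cover and Zhang \cite{CZ94} showed that $h(X+Y)-h(X)\leq\log2$. Ky and Dang \cite{KD26} recently obtained the sharp bound, which is Euler's constant. Bounds valid in every dimension, not known to be sharp, can be found in \cite{FL26}.

For summands with different laws, the natural reverse of the comparison principle is
\begin{equation}\label{eq:main}
h_p(X+Y)\leq h_p(Z+W),
\end{equation}
where $X,Y$ are independent, real-valued and log-concave, and $Z,W$ are independent exponentials with the same respective entropies of order $p$. Fu and Li (\cite{FL25}, Theorem 1.2) proved \eqref{eq:main} for $p=\infty$. For $p=2$ it reads $e^{h_2(X+Y)}\leq e^{h_2(X)}+e^{h_2(Y)}$, which is contained in a theorem of Li \cite{Li18}. Fu and Li also showed that \eqref{eq:main} fails for $p=1$, even for decreasing densities. They left open whether it holds for such densities when $p$ is large and finite (\cite{FL25}, Remark 3.9). We determine all positive orders for which \eqref{eq:main} holds on the whole log-concave class.

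\begin{thm}\label{thm:main}
Let $2\leq p\leq\infty$, and let $X,Y$ be independent real-valued log-concave random variables. If $Z,W$ are independent exponential random variables with $h_p(Z)=h_p(X)$ and $h_p(W)=h_p(Y)$, then
$$
h_p(X+Y)\leq h_p(Z+W).
$$
For $2<p<\infty$, equality holds if and only if $(X,Y)$ is distributed as a translate of $(Z,W)$ or of $(-Z,-W)$. For each $0<p<2$, the inequality fails for some independent log-concave $X$ and $Y$.
\end{thm}

When the summands are positive multiples of i.i.d.\ random variables, their number can be arbitrary.

\begin{thm}\label{thm:iid}
Let $2\leq p<\infty$ and $c_1,\dots,c_n>0$. Let $X_1,\dots,X_n$ be i.i.d.\ real-valued log-concave random variables, and let $E_1,\dots,E_n$ be independent copies of $E$. Then
$$
h_p\Big(\sum_{i=1}^nc_iX_i\Big)-h_p(X_1)\leq h_p\Big(\sum_{i=1}^nc_iE_i\Big)-h_p(E_1).
$$
In particular, we have the sharp bound
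\begin{equation}\label{eq:iid}
h_p(X_1+\dots+X_n)-h_p(X_1)\leq\frac{1}{p-1}\log\frac{p^{p(n-1)}\,\Gamma(n)^p}{\Gamma(p(n-1)+1)}.
\end{equation}
\end{thm}

\begin{rmk}
For $n=2$, inequality \eqref{eq:iid} is the sharp reverse Young inequality $\|f*f\|_p\geq p^{-1}\Gamma(p+1)^{1/p}\|f\|_p$ for log-concave densities $f$ on $\R$. This confirms the extremality of the exponential law suggested in \cite{FL25}, in dimension one and for $p\geq2$. We do not treat the i.i.d.\ problem for $1<p<2$, higher dimensions, or integer-valued variables. For three or more summands of different shapes, we only prove that the maximum is attained by two-sided exponential laws (Proposition \ref{prop:many}).
\end{rmk}

The proof in \cite{FL25} transports a decreasing log-concave density to the exponential density of the same height, and uses that this map expands distances. When entropies of a finite order are matched instead, the map need not expand. We transport to a \textit{random} two-sided exponential law with the same entropy of order $p$. Its distribution is chosen so that the transport map $T$ satisfies $\E\,T'(x)^{1-p}=1$ at every point $x$. Such a choice is possible for $p\geq2$, and this averaged identity replaces expansion.

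Differences enter the proof of Theorem \ref{thm:iid}. For i.i.d.\ log-concave vectors, Melbourne and Tkocz \cite{MT21} proved $h_p(X-Y)\leq h_p(X)+d\log2$ for $p\geq2$. Han, Zhan, Zhou, and Zhu \cite{HZZZ26} obtained a weighted form for all $p\geq1$; see also \cite{FL26,Pan26}. We need its one-dimensional case, and include a short proof in Section \ref{sec:several}.

\section{Quantile profiles and monotone coupling}

This section sets up the two tools used later. From now on, all random variables are real-valued, and $E,E',E_i,E_i'$ denote independent standard exponentials. If $X$ is log-concave, we write $D_X$ for the interior of its support and $F_X$ for its distribution function. We take its density $f_X$ to be continuous and positive on $D_X$ and zero elsewhere. This density is bounded, and independent sums of log-concave random variables are log-concave. Every log-concave function $f$ satisfies
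\begin{equation}\label{eq:four}
f(x_2)f(x_3)\geq f(x_1)f(x_4)\quad\text{if } x_2,x_3\in[x_1,x_4] \text{ and } x_2+x_3=x_1+x_4.
\end{equation}

For $1<p<\infty$, we write $q=p-1$ and
$$
\ell_p(X)=\Big(p\int_\R f_X^p\Big)^{-1/q}=p^{-1/q}e^{h_p(X)}.
$$
Since $\ell_p(\lambda E)=\lambda$, this is the mean of the exponential random variable whose entropy of order $p$ equals $h_p(X)$.

\subsection{Quantile profiles}
The \textit{profile} of a log-concave random variable $X$ is the function
$$
I_X(u)=f_X(F_X^{-1}(u)),\qquad 0<u<1.
$$
It is positive. It is also concave, because its right derivative $(\log f_X)'_+\circ F_X^{-1}$ is non-increasing (see \cite{Bob96}). As $(F_X^{-1})'=1/I_X$, the profile determines the law up to translation. We have $I_{\lambda X}=I_X/\lambda$ for $\lambda>0$, and
\begin{equation}\label{eq:profile-norm}
\int_\R f_X^p=\int_0^1I_X^q.
\end{equation}

For $\theta\in[0,1]$, consider the \textit{two-sided exponential} random variable
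$$
L_\theta=(1-\theta)E-\theta E'.
$$
For $0<\theta<1$, its density is $e^{x/\theta}$ on $(-\infty,0)$ and $e^{-x/(1-\theta)}$ on $(0,\infty)$. Its profile is the tent function
$$
\tau_\theta(u)=\min\Big\{\frac u\theta,\frac{1-u}{1-\theta}\Big\}.
$$
The profiles of $L_0$ and $L_1$ are $\tau_0(u)=1-u$ and $\tau_1(u)=u$. For every $\theta\in[0,1]$ we have $\int_0^1\tau_\theta^q=1/p$, and so $\ell_p(L_\theta)=1$.

It is classical that non-negative concave functions are mixtures of tents. We need a version of this fact for $q$-th powers.

\begin{prop}\label{prop:mixture}
Let $2\leq p<\infty$, let $X$ be log-concave, and put $\lambda=\ell_p(X)$. There is a Borel probability measure $\pi$ on $[0,1]$ such that
\begin{equation}\label{eq:mixture}
I_X(u)^q=\int_{[0,1]}\Big(\frac{\tau_\theta(u)}{\lambda}\Big)^q\,d\pi(\theta)\qquad\text{for all }0<u<1.
\end{equation}
\end{prop}

\begin{proof}
The function $I_X$ is the infimum of its supporting lines. These lines are positive on $(0,1)$, so each has the form $\alpha(1-u)+\beta u$ with $\alpha,\beta\geq0$. Substitute $s=(u/(1-u))^q\in(0,\infty)$ and set
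$$
\psi(s)=\frac{I_X(u)^q}{(1-u)^q}=\inf_{(\alpha,\beta)}\big(\alpha+\beta s^{1/q}\big)^q.
$$
The derivative of $(\alpha+\beta s^{1/q})^q$ is $\beta(\alpha s^{-1/q}+\beta)^{q-1}$, which is non-increasing because $q\geq1$. Hence $\psi$ is concave and non-negative on $(0,\infty)$, and therefore non-decreasing.

Let $k_0=\psi(0+)$ and $k_1=\lim_{s\to\infty}\psi'_+(s)$, and let $\nu$ be the non-negative measure $-\psi''$. Integrating $\psi'_+(s)=k_1+\nu((s,\infty))$ gives
$$
\psi(s)=k_0+k_1s+\int_{(0,\infty)}\min\{s,t\}\,d\nu(t).
$$
For $t=(\theta/(1-\theta))^q$, we have $(1-u)^q\min\{s,t\}=\theta^q\tau_\theta(u)^q$. Also $(1-u)^q=\tau_0(u)^q$ and $(1-u)^qs=\tau_1(u)^q$. Multiplying the last display by $(1-u)^q$ thus yields $I_X^q=\int\tau_\theta^q\,d\mu(\theta)$ for a non-negative Borel measure $\mu$ on $[0,1]$. By Tonelli's theorem and \eqref{eq:profile-norm}, the mass of $\mu$ is $p\int_0^1I_X^q=\lambda^{-q}$. Take $\pi=\lambda^q\mu$.
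\end{proof}

\subsection{Monotone coupling}
Efron \cite{Efr65} showed that independent log-concave random variables increase stochastically with their sum. We use his theorem in the following coupling form, and recall the proof.

\begin{prop}\label{prop:efron}
Let $X_1,\dots,X_n$ be independent and log-concave, and let $S$ be their sum. There are Borel maps $\xi_i:D_S\times(0,1)^{n-1}\to D_{X_i}$ with the following properties.
\begin{enumerate}
\item Each $\xi_i(s,v)$ is non-decreasing in $s$, and $\sum_i\xi_i(s,v)=s$. In particular, each $\xi_i$ is $1$-Lipschitz in $s$.
\item If $V$ is uniform on $(0,1)^{n-1}$ and independent of $S$, then $(\xi_i(S,V))_{i=1}^n$ has the law of $(X_i)_{i=1}^n$.
\end{enumerate}
\end{prop}

\begin{proof}
For $n=1$, take $\xi_1(s)=s$. For $n\geq2$, put $A=X_1+\dots+X_{n-1}$ and $B=X_n$. Given $S=s\in D_S$, the conditional density of $A$ is proportional to $f_A(x)f_B(s-x)$. It is positive exactly on the open interval $D_A\cap(s-D_B)$. Let $K_s$ be its distribution function, and put $\xi(s,r)=K_s^{-1}(r)$ for $0<r<1$.

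For $s<s'$ and $x<x'$, inequality \eqref{eq:four} gives
$$
f_B(s-x)f_B(s'-x')\geq f_B(s-x')f_B(s'-x).
$$
Multiply by $f_A(x)f_A(x')$ and integrate over $x\leq t<x'$. We obtain $K_s(t)(1-K_{s'}(t))\geq(1-K_s(t))K_{s'}(t)$, that is, $K_s(t)\geq K_{s'}(t)$. So $\xi(s,r)$ is non-decreasing in $s$. The number $s-\xi(s,r)$ is the $(1-r)$-quantile of $B$ given $S=s$, and by symmetry it is non-decreasing in $s$ too. Thus $\xi$ is $1$-Lipschitz in $s$ and continuous in $r$, hence Borel. If $U$ is uniform on $(0,1)$ and independent of $S$, then $(\xi(S,U),S-\xi(S,U))$ has the law of $(A,B)$.

Let $\eta_1,\dots,\eta_{n-1}$ be the maps given by induction for $X_1,\dots,X_{n-1}$. For $v=(v',r)$, define $\xi_i(s,v)=\eta_i(\xi(s,r),v')$ for $i<n$, and $\xi_n(s,v)=s-\xi(s,r)$. These maps have both properties.
\end{proof}

\section{Main Results}

For $x,y\geq0$, define
$$
M_p(x,y)=\ell_p(xE_1+yE_2),\qquad M_p(0,0)=0.
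$$
This function is symmetric and homogeneous of degree one. A closed formula is given in \eqref{eq:M} below. For finite orders $p\geq2$, Theorem \ref{thm:main} takes the following form.

\begin{thm}\label{thm:finite}
Let $2\leq p<\infty$, and let $X,Y$ be independent and log-concave. Put $\lambda_1=\ell_p(X)$ and $\lambda_2=\ell_p(Y)$. Then
\begin{equation}\label{eq:finite}
\ell_p(X+Y)\leq M_p(\lambda_1,\lambda_2).
\end{equation}
If $p>2$, equality holds exactly when $(X,Y)$ is distributed as a translate of $\pm(\lambda_1E_1,\lambda_2E_2)$.
\end{thm}

The first lemma says that $\int f_S^p$, viewed as a function of the $q$-th powers of the profiles of the summands, has a supporting linear functional at each log-concave point. The idea of transporting the summands and then freezing a variable independent of their sum comes from Rioul's proofs of forward EPIs \cite{Rio17,Rio18}. There the reference laws are Gaussian and a rotation supplies the independent variable. Here Proposition \ref{prop:efron} supplies it.

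\begin{lem}\label{lem:support}
Let $1<p<\infty$, let $X_1,\dots,X_n$ be independent and log-concave, and let $S$ be their sum. There are non-negative Borel measures $w_1,\dots,w_n$ on $(0,1)$, whose masses add up to $\int f_S^p$, such that
\begin{equation}\label{eq:support}
\int_\R f_{Y_1+\dots+Y_n}^p\leq\sum_{i=1}^n\int_{(0,1)}\frac{I_{Y_i}^q}{I_{X_i}^q}\,dw_i
\end{equation}
for all independent log-concave $Y_1,\dots,Y_n$.
\end{lem}

\begin{proof}
Take $\xi_i$ and $V$ from Proposition \ref{prop:efron}, and define the Borel functions
$$
\omega_i(s,v)=\limsup_{k\to\infty}k\big(\xi_i(s+1/k,v)-\xi_i(s,v)\big)\in[0,1].
$$
For each $v$ and almost every $s$, we have $\omega_i=\partial_s\xi_i$ and $\sum_i\omega_i=1$. Double integrals below are over $D_S\times(0,1)^{n-1}$. Let $w_i$ be the image of the measure $f_S(s)^p\omega_i(s,v)\,ds\,dv$ under the map $(s,v)\mapsto F_{X_i}(\xi_i(s,v))$. These measures do not depend on the $Y_i$, and their masses add up to $\int f_S^p$.

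The map $T_i=F_{Y_i}^{-1}\circ F_{X_i}$ sends the law of $X_i$ to that of $Y_i$. It is continuously differentiable on $D_{X_i}$, with
\begin{equation}\label{eq:derivative}
T_i'=\frac{I_{X_i}}{I_{Y_i}}\circ F_{X_i}>0.
\end{equation}
Put $\Psi_v(s)=\sum_iT_i(\xi_i(s,v))$. For each $v$, this function is locally Lipschitz on $D_S$, and
$$
\Psi_v'(s)=\sum_{i=1}^n\omega_i(s,v)\,T_i'(\xi_i(s,v))>0\quad\text{for almost every }s.
$$
In particular, $\Psi_v$ is increasing. The random variable $\Psi_V(S)$ has density $g=f_{Y_1+\dots+Y_n}$. H\"older's inequality with exponents $p/q$ and $p$ gives
\begin{align*}
\int_\R g^p&=\iint g(\Psi_v(s))^qf_S(s)\,ds\,dv\\
&\leq\Big(\iint g(\Psi_v(s))^p\,\Psi_v'(s)\,ds\,dv\Big)^{q/p}\Big(\iint f_S(s)^p\,\Psi_v'(s)^{-q}\,ds\,dv\Big)^{1/p}.
\end{align*}
By a change of variable for each $v$, the first factor is at most $(\int g^p)^{q/p}$. Since $0<\int g^p<\infty$, we may cancel it. The convexity of $t\mapsto t^{-q}$ then yields
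$$
\int_\R g^p\leq\iint f_S^p\,(\Psi_v')^{-q}\,ds\,dv\leq\sum_{i=1}^n\iint f_S^p\,\omega_i\,T_i'(\xi_i)^{-q}\,ds\,dv.
$$
By \eqref{eq:derivative}, this is \eqref{eq:support}.
\end{proof}

The right-hand side of \eqref{eq:support} is linear in the functions $I_{Y_i}^q$. We can therefore average it over the mixtures of Proposition \ref{prop:mixture}.

\begin{lem}\label{lem:reduction}
Let $2\leq p<\infty$, let $X_1,\dots,X_n$ be independent and log-concave, and let $S$ be their sum. Put $\lambda_i=\ell_p(X_i)$, and let $\pi_i$ satisfy \eqref{eq:mixture} for $X_i$. For $\theta\in[0,1]^n$, define
\begin{equation}\label{eq:Stheta}
S_\theta=\sum_{i=1}^n\lambda_i\big((1-\theta_i)E_i-\theta_iE_i'\big).
\end{equation}
Then every probability measure $\Pi$ on $[0,1]^n$ with marginals $\pi_1,\dots,\pi_n$ satisfies
\begin{equation}\label{eq:reduction}
\ell_p(S)^{-q}\geq\int_{[0,1]^n}\ell_p(S_\theta)^{-q}\,d\Pi(\theta).
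\end{equation}
The integrand is continuous in $\theta$.
\end{lem}

\begin{proof}
At each $x\neq0$, the density of $L_t$ is continuous in $t\in[0,1]$ and at most $e^{-|x|}$. It is therefore continuous in $t$ as an element of $L^1$ and of $L^p$. Young's convolution inequality gives the continuity of the integrand.

Apply Lemma \ref{lem:support} with $Y_i$ distributed as $\lambda_iL_{\theta_i}$, whose profile is $\tau_{\theta_i}/\lambda_i$, and integrate against $\Pi$. By Tonelli's theorem and \eqref{eq:mixture},
\begin{align*}
\int\Big(\int_\R f_{S_\theta}^p\Big)d\Pi(\theta)
&\leq\sum_{i=1}^n\int_{(0,1)}\frac{\int(\tau_t(u)/\lambda_i)^q\,d\pi_i(t)}{I_{X_i}(u)^q}\,dw_i(u)\\
&=\sum_{i=1}^nw_i((0,1))=\int_\R f_S^p.
\end{align*}
Multiplying by $p$ gives \eqref{eq:reduction}.
\end{proof}

For two summands, it remains to study a combination of four exponentials. We separate its positive and negative parts using the lack of memory of the exponential law.

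\begin{lem}\label{lem:split}
Let $1<p<\infty$, and let $a_1,a_2,b_1,b_2\geq0$ be not all zero. Put $P=a_1E_1+a_2E_2$ and $N=b_1E_1'+b_2E_2'$. Then
$$
\ell_p(P-N)\leq M_p(a_1,a_2)+M_p(b_1,b_2).
$$
The inequality is strict if at least three of the four coefficients are positive.
\end{lem}

\begin{proof}
There is nothing to prove if $P=0$ or $N=0$. Otherwise, put $S=P-N$ and $m_\pm=\P(\pm S>0)>0$. Let $S_\pm$ have the conditional law of $\pm S$ given $\pm S>0$, and write $r_\pm=\ell_p(S_\pm)$. Split $\int f_S^p$ at the origin. The convexity of $t\mapsto t^p$ gives
$$
\ell_p(S)^{-q}=r_+\Big(\frac{m_+}{r_+}\Big)^p+r_-\Big(\frac{m_-}{r_-}\Big)^p\geq\frac{(m_++m_-)^p}{(r_++r_-)^{q}}=(r_++r_-)^{-q}.
$$
Thus $\ell_p(S)\leq r_++r_-$. By symmetry, it suffices to show that $r_+\leq\ell_p(P)$, with strict inequality if $a_1,a_2>0$.

If only one $a_i$ is positive, then $S_+$ has the law of $P$ by lack of memory. Suppose $a_1,a_2>0$. The event $\{S>0\}$ is the disjoint union of
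$$
\{N<a_2E_2\}\quad\text{and}\quad\{0\leq N-a_2E_2<a_1E_1\},
$$
and both events have positive probability. By lack of memory, the conditional law of $S$ is that of $P$ on the first event, and that of $a_1E_1$ on the second. Let $\rho\in(0,1)$ be the probability of the second event given $S>0$. For $t\geq0$,
$$
\E e^{-tS_+}=\frac{1}{1+a_1t}\Big(\rho+\frac{1-\rho}{1+a_2t}\Big)=(1+\rho a_2t)\,\E e^{-tP}.
$$
Hence $P$ has the law of $S_++\rho a_2E$, with $E$ independent of $S_+$. Jensen's inequality gives
$$
\int_\R f_P^p=\int_\R\big(\E f_{S_+}(x-\rho a_2E)\big)^p\,dx\leq\int_\R f_{S_+}^p.
$$
Equality would make $f_{S_+}$ almost everywhere constant on $(-\infty,x)$ for almost every $x$, which is impossible for a density. So $r_+<\ell_p(P)$.
\end{proof}

The next lemma recombines the two parts. It rests on the concavity of a ratio of gamma functions, which is known \cite{EGP00}. We include a Laplace transform proof in the manner of \cite{QGC06}.

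\begin{lem}\label{lem:concave}
For $2\leq p<\infty$, the function $M_p$ is concave on $[0,\infty)^2$. Consequently,
\begin{equation}\label{eq:super}
M_p(a_1,a_2)+M_p(b_1,b_2)\leq M_p(a_1+b_1,a_2+b_2).
\end{equation}
If $p>2$, then $M_p(x,y)>x+y$ for all $x,y>0$.
\end{lem}

\begin{proof}
Let $x>y>0$, and put $\delta=x-y$ and $z=py/\delta$. The density of $xE_1+yE_2$ is $g(t)=(e^{-t/x}-e^{-t/y})/\delta$ for $t>0$. Substitute $r=e^{-\delta t/(xy)}$ and use $xy/\delta^2=z(z+p)/p^2$ to get
$$
p\int_0^\infty g^p=\frac{pxy}{\delta^{p+1}}\int_0^1r^{z-1}(1-r)^p\,dr=\delta^{-q}\,\frac{\Gamma(p)\Gamma(z+1)}{\Gamma(z+p)}.
$$
Therefore
\begin{equation}\label{eq:M}
M_p(x,y)=(x-y)\,R\Big(\frac{py}{x-y}\Big),\qquad R(z)=\Big(\frac{\Gamma(z+p)}{\Gamma(p)\Gamma(z+1)}\Big)^{1/q}.
\end{equation}
This formula also holds for $y=0$, as $R(0)=1$.

Gauss's integral for $\Gamma'/\Gamma$ gives
$$
q\,\frac{R'(z)}{R(z)}=\int_0^\infty e^{-zt}\kappa(t)\,dt,\qquad
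\kappa(t)=\frac{e^{-t}-e^{-pt}}{1-e^{-t}}=e^{-pt/2}\,\frac{\sinh(qt/2)}{\sinh(t/2)}.
$$
We have $\kappa(0+)=q$. Since $\sinh(qt/2)\geq q\sinh(t/2)$ for $q\geq1$,
$$
(\log\kappa)''(t)=\frac{1}{4\sinh^2(t/2)}-\frac{q^2}{4\sinh^2(qt/2)}\geq0.
$$
It follows that $\kappa(s)\kappa(t-s)\leq q\kappa(t)$ for $0<s<t$. Hence
$$
q^2\,\frac{R''(z)}{R(z)}=\int_0^\infty e^{-zt}\int_0^t\big(\kappa(s)\kappa(t-s)-q\kappa(t)\big)\,ds\,dt\leq0.
$$
For $p>2$, all these inequalities are strict.

The perspective $(\delta,w)\mapsto\delta R(w/\delta)$ of the concave function $R$ is concave. By \eqref{eq:M}, the even function $m(t)=M_p(1+t,1-t)$ is thus concave on $(0,1]$ and on $[-1,0)$. For all $x,y>0$, we can write
$$
g(t)=\frac{t}{xy}\int_0^1e^{-t(r/x+(1-r)/y)}\,dr.
$$
This function and its first derivatives in $(x,y)$ are bounded by $Ce^{-ct}$, locally uniformly in $(x,y)$. So $M_p$ is continuously differentiable on $(0,\infty)^2$, and $m$ is continuously differentiable near $0$. Therefore $m$ is concave on $[-1,1]$. By homogeneity, $M_p$ is concave and satisfies \eqref{eq:super}.

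Finally, $m(\pm1)=2$. For $p>2$, the function $R$ is strictly concave, so $m$ is not constant. Then $m>2$ on $(-1,1)$, which is the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Fix $\theta\in[0,1]^2$, and put $a_i=(1-\theta_i)\lambda_i$ and $b_i=\theta_i\lambda_i$. Lemmas \ref{lem:split} and \ref{lem:concave} give
\begin{equation}\label{eq:chain}
\ell_p(S_\theta)\leq M_p(a_1,a_2)+M_p(b_1,b_2)\leq M_p(\lambda_1,\lambda_2).
\end{equation}
Inserting this into \eqref{eq:reduction}, with $\Pi=\pi_1\otimes\pi_2$, proves \eqref{eq:finite}.

Suppose that $p>2$ and equality holds in \eqref{eq:finite}. Then both inequalities in \eqref{eq:chain} are equalities for $\Pi$-almost every $\theta$. If some $\theta_i$ lies in $(0,1)$, at least three coefficients are positive, and the first inequality is strict. If $\theta$ is $(0,1)$ or $(1,0)$, the middle term is $\lambda_1+\lambda_2$, and the second inequality is strict. So the product measure $\pi_1\otimes\pi_2$ is concentrated on $\{(0,0),(1,1)\}$. This forces $\pi_1=\pi_2=\delta_0$ or $\pi_1=\pi_2=\delta_1$. By \eqref{eq:mixture}, the profiles of $X,Y$ are then those of $\lambda_1E_1,\lambda_2E_2$, or those of $-\lambda_1E_1,-\lambda_2E_2$. Profiles determine laws up to translation. The converse is immediate.
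\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:finite} covers $2\leq p<\infty$.

To reach $p=\infty$, extend $I_X$ continuously to $[0,1]$, and let $\theta$ be a maximum point. Concavity gives $I_X\geq\|f_X\|_\infty\tau_\theta$, so $\ell_p(X)\leq1/\|f_X\|_\infty$. The same holds for $Y$. By \eqref{eq:super}, $M_p$ is non-decreasing in each variable. Thus, if $Z,W$ are matched to $X,Y$ in min-entropy, \eqref{eq:finite} gives
\begin{equation}\label{eq:mixed}
h_p(X+Y)\leq h_p(Z+W)\qquad\text{for all }2\leq p<\infty.
\end{equation}
Now let $p\to\infty$.

For $0<p<2$, take $X=E$ and $Y=-E'$, so that we may take $Z=E$ and $W=E'$. The densities of $X+Y$ and $Z+W$ are $e^{-|x|}/2$ on $\R$ and $xe^{-x}$ on $(0,\infty)$. With $\varphi(p)=p\log p-\log\Gamma(p+1)$, we find
$$
h_p(X+Y)=h_p(E)+\log2,\qquad h_p(Z+W)=h_p(E)+\frac{\varphi(p)}{p-1},
$$
where the quotient is read as $\varphi'(1)$ at $p=1$. We have $\varphi(1)=0$, $\varphi(2)=\log2$, and
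$$
\varphi''(p)=\frac1p-\sum_{k\geq1}\frac1{(p+k)^2}>0.
$$
So $\varphi(p)/(p-1)$ is strictly increasing, and it is less than $\log2$ for $p<2$.
\end{proof}

\begin{rmk}
Lemma 3.8 of \cite{FL25} proves the inequality in \eqref{eq:mixed}, at all positive orders, for non-increasing log-concave densities. For $p\geq2$, Theorem \ref{thm:finite} removes the monotonicity assumption. It also replaces the means $1/\|f_X\|_\infty$ and $1/\|f_Y\|_\infty$ of the exponentials by $\ell_p(X)$ and $\ell_p(Y)$, which are never larger.
\end{rmk}

\section{Analogs for Several Summands}\label{sec:several}

Lemma \ref{lem:reduction} holds for any number of summands. It reduces the extremal problem to one with finitely many parameters.

\begin{prop}\label{prop:many}
Let $2\leq p<\infty$ and $\lambda_1,\dots,\lambda_n>0$. Among independent log-concave $X_1,\dots,X_n$ with $\ell_p(X_i)=\lambda_i$, the maximum of $h_p(X_1+\dots+X_n)$ exists and equals $\max_{\theta\in[0,1]^n}h_p(S_\theta)$, where $S_\theta$ is given by \eqref{eq:Stheta}.
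\end{prop}

\begin{proof}
The maximum over $\theta$ exists by continuity, and it is an upper bound by \eqref{eq:reduction}. It is attained because the summands in \eqref{eq:Stheta} satisfy the constraints.
\end{proof}

When the summands have a common shape, we can choose $\Pi$ so that all the $\theta_i$ agree. Then $S_\theta$ is a weighted difference of two i.i.d.\ random variables. The following lemma is the one-dimensional case, for $1<p<\infty$, of the inequality of Han, Zhan, Zhou, and Zhu \cite{HZZZ26}. We prove it by majorization.

\begin{lem}\label{lem:difference}
Let $G,G'$ be i.i.d.\ and log-concave, and let $a,b\geq0$ with $a+b=1$. For $1<p<\infty$, we have $\ell_p(aG-bG')\leq\ell_p(G)$.
\end{lem}

\begin{proof}
Assume $a,b>0$, and write $f=f_G$ and $g=f_{aG-bG'}$. For an interval $A=[l,r]$, the interval $B=[al-br,ar-bl]$ has the same length. We claim that
\begin{equation}\label{eq:interval}
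\P(aG-bG'\in B)\geq\P(G\in A).
\end{equation}

The strip $\{(x,y):ax-by\in B\}$ is the union of the lines of direction $(b,a)$ that meet the square $A\times A$. It consists of the square, the part lying after the square along these lines, and the part lying before it. Up to null sets, the part after the square is the disjoint union of
$$
\{(r+bt,x+at):x\in A,\ t>0\}\quad\text{and}\quad\{(x+bt,r+at):x\in A,\ t>0\}.
$$
These parametrizations have Jacobians of absolute value $b$ and $a$. By \eqref{eq:four}, the probability that $(G,G')$ lies in this part is
\begin{align*}
&\int_A\int_0^\infty\big(bf(r+bt)f(x+at)+af(x+bt)f(r+at)\big)\,dt\,dx\\
&\qquad\geq\int_A\int_0^\infty f(x)f(r+t)\,dt\,dx=\P(G\in A)\,\P(G>r).
\end{align*}
In the same way, the part before the square has probability at least $\P(G\in A)\P(G<l)$. The square has probability $\P(G\in A)^2$. Adding the three terms proves \eqref{eq:interval}.

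For $0<t<\|f\|_\infty$, let $A$ be the closure of the bounded interval $\{f>t\}$. Then \eqref{eq:interval} gives
$$
\int_\R(f-t)_+=\int_A(f-t)\leq\int_B(g-t)\leq\int_\R(g-t)_+.
$$
For $t\geq\|f\|_\infty$, the left-hand side vanishes. Integrating against $p(p-1)t^{p-2}\,dt$ over $(0,\infty)$ yields $\int f^p\leq\int g^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
By scaling, we may assume $\ell_p(X_1)=1$, that is, $h_p(X_1)=h_p(E_1)$. Let $\pi$ satisfy \eqref{eq:mixture} for $X_1$. Then $\ell_p(c_iX_i)=c_i$, and the same $\pi$ satisfies \eqref{eq:mixture} for each $c_iX_i$. Apply Lemma \ref{lem:reduction} to these summands, with $\Pi$ the image of $\pi$ under $t\mapsto(t,\dots,t)$. With $G=\sum_ic_iE_i$ and $G'=\sum_ic_iE_i'$, Lemma \ref{lem:difference} gives
$$
\ell_p\Big(\sum_{i=1}^nc_iX_i\Big)^{-q}\geq\int_{[0,1]}\ell_p\big((1-t)G-tG'\big)^{-q}\,d\pi(t)\geq\ell_p(G)^{-q}.
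$$
This is the first assertion. When all $c_i=1$, the density of $G$ is $x^{n-1}e^{-x}/\Gamma(n)$ on $(0,\infty)$, and
$$
\ell_p(G)^{-q}=\frac{\Gamma(p(n-1)+1)}{p^{p(n-1)}\,\Gamma(n)^p}.
$$
This gives \eqref{eq:iid}. Exponential summands attain equality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bob96} S. G. Bobkov. Extremal properties of half-spaces for log-concave distributions. \textit{Ann. Probab.} 24 (1996), 35--48.

\bibitem{BM12} S. Bobkov and M. Madiman. Reverse Brunn--Minkowski and reverse entropy power inequalities for convex measures. \textit{J. Funct. Anal.} 262 (2012), 3309--3339.

\bibitem{CZ94} T. M. Cover and Z. Zhang. On the maximum entropy of the sum of two dependent random variables. \textit{IEEE Trans. Inform. Theory} 40 (1994), 1244--1246.

\bibitem{Efr65} B. Efron. Increasing properties of P\'olya frequency functions. \textit{Ann. Math. Statist.} 36 (1965), 272--279.

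\bibitem{EGP00} N. Elezovi\'c, C. Giordano, and J. Pe\v{c}ari\'c. The best bounds in Gautschi's inequality. \textit{Math. Inequal. Appl.} 3 (2000), 239--252.

\bibitem{FL25} Z. Fu and J. Li. A reverse entropy power inequality for i.i.d.\ log-concave random variables. arXiv:2510.09206.

\bibitem{FL26} Z. Fu and J. Li. R\'enyi entropy increments of weighted log-concave sums and differences. arXiv:2612.29233.

\bibitem{HZZZ26} Han, Zhan, Zhou, and Zhu. Preprint on the weighted entropic Rogers--Shephard inequality, 2026. Cited here as reported in \cite{FL26}, Section 1.4.

\bibitem{KD26} Vu Khac Ky and Anh Dang. Sharp reverse entropy power inequalities and linear stability on the line. arXiv:2612.48466.

\bibitem{Li18} J. Li. R\'enyi entropy power inequality and a reverse. \textit{Studia Math.} 242 (2018), 303--319.

\bibitem{MT21} J. Melbourne and T. Tkocz. Reversal of R\'enyi entropy inequalities under log-concavity. \textit{IEEE Trans. Inform. Theory} 67 (2021), 45--51.

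\bibitem{Pan26} C. Pandis. Generalized entropic Rogers--Shephard inequalities. arXiv:2612.43022.

\bibitem{QGC06} F. Qi, B.-N. Guo, and C.-P. Chen. The best bounds in Gautschi--Kershaw inequalities. \textit{Math. Inequal. Appl.} 9 (2006), 427--436.

\bibitem{Rio17} O. Rioul. Yet another proof of the entropy power inequality. \textit{IEEE Trans. Inform. Theory} 63 (2017), 3595--3599.

\bibitem{Rio18} O. Rioul. R\'enyi entropy power inequalities via normal transport and rotation. \textit{Entropy} 20 (2018), 641.

\bibitem{Sha48} C. E. Shannon. A mathematical theory of communication. \textit{Bell System Tech. J.} 27 (1948), 379--423, 623--656.

\bibitem{Sta59} A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \textit{Information and Control} 2 (1959), 101--112.

\end{thebibliography}

\end{document}
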